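\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsfonts,amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{cite}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{{\mathbb R}}
\def\U{{\mathbb U}}
\def\W{{\mathcal W}}
\def\T{{\mathrm T}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The Minimum Switching Rate of Discrete-Valued Feedback: Bounds Independent of the Plant Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how often a finite-alphabet input must switch to keep the state of a linear plant bounded. The plant is continuous-time, single-input, controllable and initially at rest. Its state is measured exactly, and its input is disturbed by at most a fraction $\delta<1$ of the largest control value. Let $H$ be the sum of the real parts, and $\Omega$ the largest imaginary part, of the poles in the closed right half-plane, with $H+\Omega>0$. We first prove that the minimum switching rate is $H+\Omega$ up to factors that depend only on $\delta$, and not on the order of the plant. For alphabets containing zero and $\delta\le1/2$, we then determine the worst-case rate for given $H$, $\Omega$ and $\delta$ up to absolute constants. For such alphabets and $\Omega=0$, the rate is $H/\log(1/\delta)$ up to absolute constants, for all $\delta\in(0,1)$. Also, any analog control with amplitude margin $\varepsilon$ can be converted causally into a discrete-valued one with switching rate $O((H+\Omega)/\varepsilon)$, bounded state error, and average sum-of-absolute-values cost larger by at most $2\varepsilon$.
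\end{abstract}

\section{Introduction}
A discrete-valued control is an input whose values lie in a finite alphabet, such as the positions of a relay or the levels of a power converter. The burden of implementing it depends on how often it switches, since each switching is a message in the network and a commutation in the actuator.

Ikeda, Nagahara and Ono \cite{INO} showed that such controls can be computed by minimizing a {\em sum of absolute values} (SOAV). To guarantee a data rate, they bounded the number of switchings on a horizon $T$ by a multiple of $n(1+\omega T/\pi)$, where $n$ is the plant order and $\omega$ is the largest imaginary part of a pole. This bound, however, concerns one open-loop plan for an undisturbed plant. The switching density studied in \cite{DOM} also concerns open-loop control. Feedback with few switchings is designed in \cite{GGL} for coupled double integrators under a constant disturbance.

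Another line of work starts from the data-rate theorem \cite{NE,TM}, in which the threshold for stabilization is the sum $H$ of the unstable growth rates. Extensions such as \cite{PHL,KFR} account for the information in transmission times. These results count messages, and let the decoder apply a real-valued input. Dynamic quantizers \cite{AS} and sigma-delta modulators \cite{Gun} do produce discrete inputs, by shaping the error with a linear filter. Their amplitude is governed by the $\ell^1$ norm of the filter, which in high order is not controlled by the product of its prescribed zeros \cite{GMP}.

Here we determine the switching rate that feedback needs. We consider a controllable single-input plant with exact state measurement and an input disturbance of relative size $\delta<1$. Up to factors depending only on $\delta$, the minimum rate is
\[
 H+\Omega,
\]
provided this is positive, where $\Omega$ is the highest frequency of a pole in the closed right half-plane. The order of the plant, the spacing of its poles and the size of the alphabet do not enter. When the alphabet contains zero and $\delta\le1/2$, we also find the worst-case dependence on $\delta$ (Theorem~\ref{th:main}).

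The main difficulty is that the disturbance may have any shape between two switchings, while the controller has a few parameters and a hard amplitude limit. We write the correction of such a disturbance as a summable sequence plus a smooth filter in series with an essentially all-pass filter. The latter has bounded energy but may have a large $\ell^1$ norm. We keep its output bounded by playing one vector balancing game for each delay and each residue class of time.

The balancing lemma is not ours. It rests on Banaszczyk's transform \cite{Ban}, and is a game form of the argument for the Koml\'os conjecture due to Guo, Fang and Lu \cite{GFL} and simplified by Karingula and Lovett \cite{KL}. We include a full proof. We also use the classical $\bar\partial$ method of interpolation \cite{Gar}, backward recursion of sets \cite{Ber}, the volume count behind invariance entropy \cite{CK}, and a contour integral of Newman \cite{New}.

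Section~\ref{sec:math} collects preliminaries. Section~\ref{sec:problem} formulates the problem and states the main theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:example} gives examples, and Section~\ref{sec:conclusion} concludes.

\section{Mathematical preliminaries}
\label{sec:math}
The letters $c$ and $C$ denote positive {\em absolute} constants, and $\gamma$ denotes a constant that may depend on the plant. Their values may change from line to line. Logarithms are natural, $\|\cdot\|$ is the Euclidean or the induced norm, and $\sgn0\triangleq1$.

If $\phi$ is holomorphic near the spectrum of a matrix $G$, then $\phi(G)$ is given by the usual functional calculus. If $f$ is smooth and compactly supported in $\mathbb C$, its {\em Cauchy transform} $y=f*\frac1{\pi z}$ is smooth and satisfies $\bar\partial y=f$. Derivatives commute with this transform.

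The decreasing rearrangement of non-negative functions on an interval preserves their distribution and does not increase $L^2$ distances \cite[Chap.~3]{LL}.

For a convex body $S\subset\R^n$ and a compact convex set $Z=-Z$, put $S\ominus Z\triangleq\{x:x+Z\subset S\}$ and
\[
 D_S(Z)\triangleq\frac{d}{dt}\log\vol(S+tZ)\Big|_{t=0+}.
\]
We use three known facts.
\begin{enumerate}
\item[(F1)] The function $\log\vol(S+tZ)$ is concave in $t\ge0$, by the Brunn--Minkowski inequality \cite{Sch}.
\item[(F2)] If $Z$ is a segment or a convex body, then $\vol(S\ominus tZ)\ge(1-tD_S(Z))\vol S$ for $t\ge0$ \cite{Mat,Sch}.
\item[(F3)] The mean square of a non-negative concave function on a convex body is at most twice the square of its mean \cite{Bwd}.
\end{enumerate}

Finally, let $(A,B)$ be a controllable single-input pair. Then $p\mapsto p^\T e^{-At}B$ is a bijection from $\R^n$ onto the real functions in the span of the $t^ke^{-\lambda t}$, where $\lambda$ is an eigenvalue of $A$ and $k$ is less than its multiplicity.

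\section{Minimum Switching Rate Problem}
\label{sec:problem}
We consider the plant
\begin{equation}
 \dot x(t)=Ax(t)+B\bigl(u(t)+d(t)\bigr),\quad x(0)=0,
 \label{eq:S}
\end{equation}
where $x(t)\in\R^n$, $u(t)\in\R$, and the disturbance $d$ is measurable with $\|d\|_\infty\le\delta$ for a given $\delta\in(0,1)$. As in \cite{INO}, the alphabet is
\[
 \U\triangleq\{\pm U_1,\dots,\pm U_N\},\quad 0\le U_1<\dots<U_N=1,
\]
and the SOAV running cost is
\[
 L(u)\triangleq\sum_{i=1}^Nw_i\bigl(|u-U_i|+|u+U_i|\bigr),
\]
with non-negative weights of sum one. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and put
\[
 H\triangleq\sum_{\re\lambda_j\ge0}\re\lambda_j,\qquad
 \Omega\triangleq\max_{\re\lambda_j\ge0}|\im\lambda_j|.
\]
Throughout, we assume that $(A,B)$ is controllable and $H+\Omega>0$. Repeated poles and poles on the imaginary axis are allowed.

\begin{definition}[controller]
A {\em controller} assigns to each disturbance $d$ a right-continuous signal $u$ with values in $\U$ and finitely many discontinuities, or {\em switchings}, on each bounded interval. For every $t$, the restriction of $u$ to $[0,t)$ depends only on that of $d$. The controller is {\em admissible} if $x$ is bounded for every $d$. Its {\em switching rate} is
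\[
 \sup_d\ \limsup_{t\to\infty}M(t)/t,
\]
where $M(t)$ is the number of switchings in $[0,t]$.
\end{definition}

Since $B\ne0$, the past of $d$ can be recovered from the past of $x$ and $u$. Hence these controllers are the causal state feedbacks with memory.

\begin{problem}[minimum switching rate]
Find the infimum $K^\ast$ of the switching rates of admissible controllers.
\end{problem}

The following is our main result.

\begin{theorem}[minimum switching rate]
\label{th:main}
Assume that $(A,B)$ is controllable and $H+\Omega>0$.
\begin{enumerate}
\item[(i)] For every alphabet and every $\delta\in(0,1)$,
\[
 c\Bigl(\delta\Omega+\frac{H}{\log(2/\delta)}\Bigr)\le K^\ast\le C\,\frac{H+\Omega}{1-\delta}.
\]
\item[(ii)] If $0\in\U$ and $\delta\le1/2$, then $K^\ast\le C\Psi$, where
\[
 \Psi\triangleq\delta\Omega+\frac{H}{\log(2+\Lambda)},\quad
 \Lambda\triangleq\frac{H}{\delta(H+\Omega)}.
\]
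For all values of $H$ and $\Omega$, some plant of order at most two has $K^\ast\ge c\Psi$ for every such $\delta$.
\item[(iii)] If $0\in\U$ and $\Omega=0$, then for every $\delta\in(0,1)$,
\[
 \frac{cH}{\log(1/\delta)}\le K^\ast\le\frac{CH}{\log(1/\delta)}.
\]
\end{enumerate}
\end{theorem}

Under the assumptions of (ii), the lower bound in (i) is within an absolute factor of $\Psi$ if $\Omega\le H/\sqrt\delta$ or $\Omega\ge H/\delta$. Between these ranges, we determine the rate of an individual plant only within a factor $C\log(1/\delta)$.

\section{Upper bounds}
\label{sec:upper}
Fix the sampling period
\[
 \tau\triangleq\frac1{8(H+\Omega)},
\]
and call $[k\tau,(k+1)\tau)$ the $k$-th {\em cell}. Put $G\triangleq e^{-A\tau}$ and $\mathcal D\triangleq\{z\in\mathbb C:|z-1|<3/4\}$. Let $\mathcal H$ be the set of holomorphic functions on $\mathcal D$ that are bounded by $1$ and real on the real axis. For $z\in\mathcal D$ and $s\in[0,1]$, we have
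\begin{equation}
 |z^s|\le2,\quad|\log z|\le2,\quad|\beta(z)|\ge\tfrac12,
 \label{eq:elem}
\end{equation}
where $\beta(z)\triangleq\int_0^1z^sds=(z-1)/\log z$.

If all $\re\lambda_j\ge0$, then $|\lambda_j|\tau\le1/8$. The eigenvalues $z_j=e^{-\lambda_j\tau}$ of $G$ then satisfy $|z_j|\le1$ and $|z_j-1|\le1/8$, and $G^s=e^{-A\tau s}$.

\subsection{Causal cancellation}
Here we show that a disturbance of arbitrary shape can be cancelled with one real number per cell, with an absolute bound on the gain. We need the following lemma.

\begin{lemma}
\label{lem:game}
Let $b_1,b_2,\dots$ be real sequences of $\ell^2$ norm at most $1$, such that each coordinate is non-zero in only finitely many of them. There are functions $v_j=v_j(\zeta_1,\dots,\zeta_{j-1})\in[-3,3]$ such that
\[
 \Bigl\|\sum_j(v_j+\zeta_j)b_j\Bigr\|_{\ell^\infty}\le16
\]
for all $\zeta_1,\zeta_2,\ldots\in[-1,1]$.
\end{lemma}
\begin{IEEEproof}
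See Appendix~\ref{app:game}.
\end{IEEEproof}

\begin{theorem}[cancellation]
\label{th:cancel}
There is an absolute constant $C_0\ge1$ with the following property. Assume that all $\re\lambda_j\ge0$, and let $\rho>0$. Then one can assign to every sequence $\phi_0,\phi_1,\ldots\in\rho\mathcal H$ real numbers $r_0,r_1,\dots$ such that $r_k$ depends only on $\phi_0,\dots,\phi_{k-1}$, $|r_k|\le C_0\rho$, and the matrices
\[
 X_0=0,\quad X_{k+1}=G^{-1}\bigl(X_k+\phi_k(G)+r_kI\bigr)
\]
satisfy $\|X_k\|\le\gamma\rho$.
\end{theorem}
\begin{IEEEproof}
By scaling, we may take $\rho=1$.

First, we construct a filter that vanishes at $G$. Put
\[
 \Theta(z)\triangleq\prod_{|z_j|<1}\frac{z-z_j}{1-\bar z_jz}
 \prod_{|z_j|=1}\frac{z-z_j}{1-\sigma\bar z_jz}=\sum_{i\ge0}\theta_iz^i,
\]
where $0<\sigma<1$, and let $\theta_i=0$ for $i<0$. The coefficients are real, the poles lie outside the closed unit disc, and $\Theta(G)=0$ by the Cayley--Hamilton theorem. For $|z-1|\ge3/8$,
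\[
\begin{split}
 \Bigl|\frac{1-\bar z_jz}{z-z_j}\Bigr|^2
 &=1+\frac{(1-|z|^2)(1-|z_j|^2)}{|z-z_j|^2}\\
 &\le1+16(1-|z_j|^2).
\end{split}
\]
Since $\sum_j(1-|z_j|^2)\le2H\tau\le1/4$, the reciprocal of the first product is bounded there by $e^2$. Each factor of the second product has modulus at most $\sigma^{-1/2}$ on the unit circle, and its modulus tends to $1$ uniformly on $|z-1|\ge3/8$ as $\sigma\to1$. Hence we can fix $\sigma$ so that
\begin{equation}
 \|\theta\|_{\ell^2}\le2,\qquad|1/\Theta(z)|\le8\ \text{ for }|z-1|\ge3/8.
 \label{eq:theta}
\end{equation}

Next, we replace each $\phi\in\mathcal H$ by a strictly causal filter. Fix a real smooth function $\chi$ of $|z-1|$ that equals $1$ for $|z-1|\le1/2$ and $0$ for $|z-1|\ge5/8$. Let $y$ be the Cauchy transform of $\phi\,\bar\partial\chi/\Theta$, minus its value at $0$. By \eqref{eq:theta} and Cauchy's estimates, $\chi\phi$ and $\phi\,\bar\partial\chi/\Theta$ have derivatives of orders $0,\dots,3$ bounded by $C$. The same then holds for $y$. Thus the Fourier coefficients $c_i$ of $\chi\phi$ and $y_i$ of $y$ on the unit circle satisfy
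\begin{equation}
 |c_i|,\ |y_i|\le\mu_{|i|},\qquad\mu_m\triangleq C(1+m)^{-3}.
 \label{eq:decay}
\end{equation}
They are real by conjugate symmetry. Define
\[
 \kappa\triangleq\chi\phi-\Theta y.
\]
Away from the poles of $\Theta$, we have $\bar\partial\kappa=0$. Hence $\kappa$ is holomorphic, and bounded uniformly in $\phi$, on a disc of radius greater than $1$ about the origin. Also $\kappa(0)=0$. Near the spectrum of $G$, $\chi=1$ and $y$ is holomorphic, so that $\kappa(G)=\phi(G)$. The coefficients of $\kappa$ satisfy
\begin{equation}
 \kappa_i=c_i-\sum_{l\in\mathbb Z}\theta_{i-l}y_l,\qquad\kappa_i=0\ \text{ for }i\le0.
 \label{eq:split}
\end{equation}

Now we define the control. A superscript $(j)$ marks the objects obtained from $\phi_j$. Put
\begin{equation}
 r_k\triangleq-\sum_{j=0}^{k-1}\kappa^{(j)}_{k-j}+\sum_{l=0}^k\theta_{k-l}v_l,
 \label{eq:r}
\end{equation}
where $v_l$ will depend only on $\phi_0,\dots,\phi_{l-1}$. Then $r_k$ is causal as required. Let $Y_l\triangleq\sum_{j\ge0}y^{(j)}_{l-j}$ for $l\in\mathbb Z$. By \eqref{eq:split}, the first sum in \eqref{eq:r} can be extended over all $j\ge0$, and
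\begin{equation}
 r_k=-\sum_{j\ge0}c^{(j)}_{k-j}+\sum_{l<0}\theta_{k-l}Y_l+\sum_{l\ge0}\theta_{k-l}(Y_l+v_l).
 \label{eq:three}
\end{equation}
By \eqref{eq:decay}, the first two sums are bounded by $2\sum_m\mu_m$ and $2\sum_mm\mu_m$, respectively.

To bound the third sum, write for $l\ge0$
\[
 Y_l=\sum_{j=0}^{l-1}y^{(j)}_{l-j}+\sum_{m\ge0}\mu_m\zeta_{l,m},\quad
 \zeta_{l,m}\triangleq\frac{y^{(l+m)}_{-m}}{\mu_m}.
\]
Then $|\zeta_{l,m}|\le1$, and $\zeta_{l,m}$ is determined by $\phi_{l+m}$. Fix $m$, and let $l\ge0$ run through one residue class modulo $m+1$. Apply Lemma~\ref{lem:game} to the sequences $(\theta_{k-l}/2)_{k\ge0}$ and the numbers $\zeta_{l,m}$, and denote the resulting moves by $v_{l,m}$. The move $v_{l,m}$ uses only $\zeta_{l',m}$ with $l'\le l-m-1$, and hence only $\phi_0,\dots,\phi_{l-1}$. We can therefore set
\[
 v_l\triangleq-\sum_{j=0}^{l-1}y^{(j)}_{l-j}+\sum_{m\ge0}\mu_mv_{l,m},
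\]
and $|v_l|\le C$. There are $m+1$ residue classes for each $m$. Hence the third sum in \eqref{eq:three} is at most $32\sum_m(m+1)\mu_m$ in absolute value. This proves $|r_k|\le C_0$.

Finally, we have $X_k=\sum_{j<k}G^{j-k}(\phi_j(G)+r_jI)$. Substituting \eqref{eq:r}, $\phi_j(G)=\kappa^{(j)}(G)$ and $\Theta(G)=0$ yields
\[
 X_k=\sum_{j=0}^{k-1}\ \sum_{i\ge k-j}\bigl(\kappa^{(j)}_i-v_j\theta_i\bigr)G^{i+j-k}.
\]
The coefficients decay exponentially in $i$, uniformly in $j$. The non-negative powers of $G$ grow at most polynomially. Therefore $\|X_k\|\le\gamma$.
\end{IEEEproof}

We will also use the following continuous-time version, which allows stable poles.

\begin{lemma}
\label{lem:ct}
Put $C_1\triangleq12C_0$ and let $\rho>0$. Suppose that a locally integrable signal $e$ satisfies
\[
 \Bigl|\int_{k\tau}^te(s)ds\Bigr|\le\rho\tau,\quad t\in[k\tau,(k+1)\tau],\quad k\ge0.
\]
Then there is a signal $r$ with $\|r\|_\infty\le C_1\rho$ such that the solution of $\dot x=Ax+B(e+r)$, $x(0)=0$, is bounded by $\gamma\rho$. On the $k$-th cell, $r$ is a constant determined by $e$ on $[0,k\tau)$.
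\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ct}.
\end{IEEEproof}

Both rules are strictly causal. Hence they can be used in a loop in which the data for each cell depend on the corrections already made.

\subsection{Discreteness in feedback}
The next theorem is a causal counterpart of the discreteness and switching theorems of \cite{INO}.

\begin{theorem}[discreteness]
\label{th:quant}
Let $0<\varepsilon<1$. There are a period $\Delta\ge c\varepsilon/(H+\Omega)$ and a rule that converts each measurable $\bar u$ with $\|\bar u\|_\infty\le1-\varepsilon$ into a $\U$-valued signal $u$ such that the following hold.
\begin{enumerate}
\item[(i)] On $[j\Delta,(j+1)\Delta)$, the signal $u$ is determined by $\bar u$ on $[0,j\Delta)$ and switches at most twice.
\item[(ii)] The solution of $\dot{\tilde x}=A\tilde x+B(u-\bar u)$, $\tilde x(0)=0$, is bounded by $\gamma\varepsilon$.
\item[(iii)] $\limsup_{t\to\infty}\frac1t\int_0^t\bigl(L(u)-L(\bar u)\bigr)ds\le2\varepsilon$.
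\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $q\triangleq\lceil4C_1/\varepsilon\rceil$, $\Delta\triangleq\tau/q$ and $I_j\triangleq[j\Delta,(j+1)\Delta)$. We construct $u$ together with a correction $r$ satisfying $|r|\le\varepsilon$.

Let $a_0=0$, and for $j\ge1$ let $a_j\in[-1,1]$ be the mean of $\bar u+r$ on $I_{j-1}$. On $I_j$, apply in turn the two adjacent letters of $\U$ that enclose $a_j$, with durations that give $u$ the mean $a_j$. Put $e\triangleq u-\bar u-r$. Then $\int_0^{j\Delta}e\,dt=-a_j\Delta$ and $|e|\le2$. Hence $e$ satisfies the assumption of Lemma~\ref{lem:ct} with $\rho=4/q$.

Let $r$ be given by that lemma. Since $C_1\rho\le\varepsilon$, the construction is well defined by induction on the cells. Statement (i) is clear, and (ii) follows from $u-\bar u=e+r$.

The function $L$ is convex, $2$-Lipschitz, and affine between adjacent letters. Jensen's inequality gives
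\[
 \int_{I_j}L(u)dt=\Delta L(a_j)\le\int_{I_{j-1}}L(\bar u)dt+2\varepsilon\Delta,
\]
and (iii) follows.
\end{IEEEproof}

Theorem~\ref{th:quant} applies to any analog feedback with amplitude margin $\varepsilon$, wherever additive disturbances enter the plant. Indeed, if that feedback is driven by $x-\tilde x$, then $x-\tilde x$ is exactly the analog closed-loop trajectory.

\subsection{Small disturbances}
Here we assume $0\in\U$, and use pulses in only a small fraction of the cells. Stable modes remain bounded under bounded inputs. We therefore discard them and assume that all $\re\lambda_j\ge0$.

Put $\W\triangleq\{\phi(G)B:\phi\in\mathcal H\}$. This set is symmetric, convex, and contains $B$. It is compact by Montel's theorem, and it has interior points by controllability. For $|t|\le1$, a pulse with value $\sgn t$ and duration $|t|\tau$ at the start of a cell is represented by
\[
 b(t)\triangleq\sgn t\int_0^{|t|}G^sB\,ds.
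\]
Since $|z^s-1|\le4s$ on $\mathcal D$ by \eqref{eq:elem}, we have
\begin{equation}
 b(t)\in tB+2t^2\W.
 \label{eq:pulse}
\end{equation}
Put $\delta'\triangleq4C_0\delta$. The following lemma selects the cells in which pulses are allowed.

\begin{lemma}
\label{lem:sched}
There is an absolute constant $g_0\ge2$ with the following property. Let $g\ge g_0$, $\delta'g^2\le1/2$ and $4\delta'^2\le\delta$, and put
\[
 p\triangleq\frac{4(H\tau+\delta+2\delta'g^2)}{\log g}.
\]
Then there are $\sigma_k\in\{0,1\}$ and uniformly bounded sets $\mathcal S_k\ni0$, $k\ge0$, such that $\sum_{k<J}\sigma_k\le2pJ$ for all $J$. Moreover, for each $\xi\in\mathcal S_k$ and $|r|\le\delta'$ there are $\nu\in2\delta\W$ and $|t|\le\sigma_k$ with
\begin{equation}
 G^{-1}\bigl(\xi-rB+\nu+b(t)\bigr)\in\mathcal S_{k+1}.
 \label{eq:step}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sched}.
\end{IEEEproof}

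\begin{theorem}[sparse pulses]
\label{th:sparse}
If $0\in\U$ and $\delta\le1/2$, then $K^\ast\le C\Psi$.
\end{theorem}
\begin{IEEEproof}
Put $g\triangleq\max\{g_0,\Lambda^{1/4}\}$. Since $\Lambda\le1/\delta$, the assumptions of Lemma~\ref{lem:sched} hold for $\delta\le\delta_0$, where $\delta_0$ is absolute. If $\delta>\delta_0$, then $\Psi\ge c(H+\Omega)$, and we use Theorem~\ref{th:quant} with $\bar u=-d$ and $\varepsilon=1/2$.

Let $\delta\le\delta_0$, and apply the pulse with parameter $t_k$ in the $k$-th cell. Then $x_k\triangleq x(k\tau)/\tau$ satisfies
\[
 x_{k+1}=G^{-1}\bigl(x_k+d_k+b(t_k)\bigr),
\]
where $d_k=\int_0^1G^sB\,d((k+s)\tau)\,ds\in2\delta\W$. We split $x_k=\eta_k+\xi_k$ by $\eta_0=\xi_0=0$ and
\begin{align*}
 \eta_{k+1}&=G^{-1}(\eta_k+d_k-\nu_k+r_kB),\\
 \xi_{k+1}&=G^{-1}\bigl(\xi_k-r_kB+\nu_k+b(t_k)\bigr).
\end{align*}
With $\nu_k\in2\delta\W$, we have $d_k-\nu_k=\phi_k(G)B$ for some $\phi_k\in4\delta\mathcal H$. At the start of the $k$-th cell, Theorem~\ref{th:cancel} supplies $r_k$ with $|r_k|\le\delta'$. Then \eqref{eq:step} supplies $\nu_k$ and $t_k$ with $\xi_{k+1}\in\mathcal S_{k+1}$.

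Both $\eta_k=X_kB$ and $\xi_k$ are bounded, and hence so is $x$. Each pulse uses at most two switchings. Therefore
\[
 K^\ast\le\frac{4p}{\tau}\le C\,\frac{H+\delta g^2(H+\Omega)}{\log g}.
\]
If $\Lambda\le g_0^4$, the right side is at most $C(H+\delta\Omega)\le C\Psi$. Otherwise $\delta g^2(H+\Omega)=H/g^2$, and the right side is at most $CH/\log\Lambda\le C\Psi$.
\end{IEEEproof}

\section{Lower bounds}
\label{sec:lower}
In this section, we construct disturbances that force switchings. Each is defined on successive intervals from the past of the closed loop, which is legitimate by causality.

\subsection{Oscillatory modes}
\begin{theorem}[bandwidth]
\label{th:osc}
We have $K^\ast\ge\delta\Omega/\pi$. If $A$ has the eigenvalues $\alpha\pm i\Omega$ with $0<\pi\alpha\le\Omega$, then also
\begin{equation}
 K^\ast\ge\frac{\alpha}{4+2\log(1+\pi\alpha/(\delta\Omega))}.
 \label{eq:pair}
\end{equation}
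\end{theorem}
\begin{IEEEproof}
We may assume $\Omega>0$. Fix an admissible controller and an eigenvalue $\alpha+i\Omega$ with $\alpha\ge0$. Put $P\triangleq\pi/\Omega$ and $a\triangleq\alpha P$. Let $F$ be the multiple of $e^{-\alpha t}\sin\Omega t$ whose maximum on $[0,P]$ is $1/2$. Choose $p$ with $p^\T e^{-At}B=F'(t)$.

Then $p^\T e^{-AP}=-e^{-a}p^\T$, and $\eta_k\triangleq p^\T x(kP)$ satisfies
\[
 -e^{-a}\eta_{k+1}=\eta_k+\int_0^PF'(s)\,(u+d)(kP+s)\,ds.
\]
Take $d(kP+s)=\delta\sgn\eta_k\sgn F'(s)$, and note that $\int_0^P|F'|ds\ge1$. Let $m_k$ be the number of switchings in $(kP,(k+1)P)$. Since $F(0)=F(P)=0$, integration by parts bounds the contribution of $u$ by $m_k$. Hence
\begin{equation}
 |\eta_{k+1}|\ge e^a\max\{|\eta_k|+\delta-m_k,\,0\}.
 \label{eq:eta}
\end{equation}
As $\eta_k$ is bounded, $\sum_{k<J}m_k\ge\delta J-O(1)$. This proves the first claim.

Now let $0<a\le1$, and put $V_k\triangleq|\eta_k|+\log(|\eta_k|+\delta/a)$. If $m_k=0$, then \eqref{eq:eta} gives $V_{k+1}-V_k\ge\log(1+a)$. If $m_k\ge1$, it gives $|\eta_k|\le|\eta_{k+1}|+m_k$, so that
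\[
 V_{k+1}-V_k\ge-m_k-m_k\log(1+a/\delta).
\]
In both cases,
\[
 V_{k+1}-V_k\ge a/2-m_k\bigl(2+\log(1+a/\delta)\bigr).
\]
Since $V_k$ is bounded, summation yields \eqref{eq:pair}.
\end{IEEEproof}

\subsection{Unstable modes}
We next let the disturbance use Lemma~\ref{lem:ct} to erase the fine timing information in the control.

\begin{theorem}[entropy]
\label{th:ent}
We have $K^\ast\ge cH/\log(2/\delta)$.
\end{theorem}
\begin{IEEEproof}
Assume $H>0$, and fix an admissible controller with switching rate less than $K$. Put
\[
 q\triangleq\lceil6C_1/\delta\rceil,\quad\Delta\triangleq\tau/q,\quad Q\triangleq2q+1,\quad p\triangleq2K\Delta.
\]
If $p>1$, then $K>4H$. Hence we may assume $p\le1$.

On each $[j\Delta,(j+1)\Delta)$, let $\tilde u$ be the mean of $u$ rounded to a nearest multiple of $1/q$. The signal $e\triangleq u-\tilde u$ satisfies the assumption of Lemma~\ref{lem:ct} with $\rho=3/q$. The resulting $r$ has $\|r\|_\infty\le\delta/2$.

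Take $d=r+d_0$, where $d_0$ is any signal supported in $[0,\tau]$ with $\|d_0\|_\infty\le\delta/2$. Then $u+d=(\tilde u+d_0)+(e+r)$, and so the response to $\tilde u+d_0$ is bounded. Let $(A_+,B_+)$ be the part of the plant with $\re\lambda_j>0$. Boundedness implies
\[
 \int_0^\infty e^{-A_+t}B_+\tilde u(t)dt=-\int_0^\tau e^{-A_+t}B_+d_0(t)dt.
\]
By controllability, these vectors fill a neighborhood of the origin as $d_0$ varies.

Each switching of $u$ accounts for at most two changes of $\tilde u$. Thus, for each $d_0$ and all large $J$, the first $J$ values of $\tilde u$ form a word in $Q$ letters with at most $pJ$ changes. The number of such words is at most
\[
 Q\sum_{i\le pJ}\binom JiQ^i\le Q(eQ/p)^{pJ},
\]
where from here on $e$ denotes Euler's number. Each word confines the above vector to a translate of $e^{-A_+J\Delta}$ times a fixed bounded set. Such a translate has volume at most $\gamma e^{-HJ\Delta}$.

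If $p\log(eQ/p)<H\Delta$, the Borel--Cantelli lemma would show that the neighborhood has measure zero. Hence $H/K\le2\log(eQ/p)$. Also, $1/p=4q(H+\Omega)/K$, and $\Omega/K\le\pi/\delta$ by Theorem~\ref{th:osc}. It follows that
\[
 H/K\le2\log(1+H/K)+C\log(2/\delta),
\]
which gives $H/K\le C\log(2/\delta)$.
\end{IEEEproof}

For real poles, the bound can be improved near $\delta=1$.

\begin{lemma}
\label{lem:sat}
If $\Omega=0$ and $1-\delta\le1/1800$, then $K^\ast\ge H/(25(1-\delta))$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sat}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}}
The upper bound in (i) is Theorem~\ref{th:quant} with $\bar u=-d$ and $\varepsilon=1-\delta$. The lower bound follows from Theorems~\ref{th:osc} and~\ref{th:ent}.

The upper bound in (ii) is Theorem~\ref{th:sparse}. For sharpness, take the poles $H/2\pm i\Omega$, or the single pole $H$ if $\Omega=0$. If $H=0$, then $\Psi=\delta\Omega$. If $\pi H>2\Omega$, then $\Lambda\ge1/(3\delta)$. In these two cases, (i) gives $K^\ast\ge c\Psi$. In the remaining case, $\pi H/(2\delta\Omega)\le\pi\Lambda$, and the two bounds of Theorem~\ref{th:osc} give $K^\ast\ge c\Psi$.

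For (iii), note that $1-\delta\le\log(1/\delta)\le2(1-\delta)$ when $\delta\ge1/2$. The upper bound follows from (i) for $\delta\ge1/2$, and from (ii) otherwise. The lower bound follows from Lemma~\ref{lem:sat} for $1-\delta\le1/1800$, and from (i) otherwise. \hfill\IEEEQED

\section{Example}
\label{sec:example}
In this section, we apply Theorem~\ref{th:main} to two families of controllable plants with $\U=\{0,\pm1\}$.

First, consider a modal model of a reaction--diffusion equation, with poles $R-j^2$ for $j=1,\dots,n$, where $2\le R\le n^2$. Then $\Omega=0$ and $H=\frac23R^{3/2}+O(R)$. Hence $K^\ast$ is $R^{3/2}/\log(1/\delta)$ up to absolute constants. A switching rate proportional to the fastest pole is therefore too small by a factor of order $\sqrt R$.

Next, consider $m$ weakly unstable modes with poles $1/m\pm i\omega_j$, where $0<\omega_1<\dots<\omega_m=1$. Then $H=2$ and $\Omega=1$. For $\delta=1/2$, the rate $K^\ast$ lies between two absolute constants, whatever the number of modes and their frequencies.

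\section{Conclusion}
\label{sec:conclusion}
In this paper, we have studied discrete-valued feedback for controllable single-input plants with exact state measurement and a bounded input disturbance. At each fixed disturbance level, the minimum switching rate is of order $H+\Omega$, independently of the plant order. For alphabets containing zero and $\delta\le1/2$, we have also found the worst-case dependence on the disturbance level. The controllers are obtained by existence arguments with large constants, and we do not claim that they can be computed efficiently.

\appendices
\section{Proof of Lemma~\ref{lem:game}}
\label{app:game}
We follow the idea of \cite{GFL,KL}, using $L^2$ distances. First, let $b_1,\dots,b_J\in\R^m$. Put $\mathcal P_J\triangleq[-16,16]^m$. Going backward, write $\mathbf t=(t_{j+1},\dots,t_J)$. Let $\mathcal P_{j-1}$ be the set of $(x,t_j,\mathbf t)$ such that $0\le t_j\le4$ and, for some $v$ with $|v|\le4-t_j$,
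\[
 \bigl(x+(v\pm t_j)b_j,\ \mathbf t\bigr)\in\mathcal P_j\quad\text{for both signs}.
\]
These sets are compact, convex and invariant under $x\mapsto-x$.

It suffices to find a point of $\mathcal P_0$ with all $t_j\ge1$. Indeed, by symmetry and convexity we can then take $x=0$. The definition supplies successive moves $|v_j|\le3$ that remain valid for all $|\zeta_j|\le1$.

Put $\omega\triangleq\pi/32$. We construct functions $\psi_j\ge0$ of unit $L^2$ norm, supported in $\mathcal P_j$, such that
\begin{equation}
 \|\psi_j(\cdot+h,\cdot)-\psi_j\|_2\le\omega\|h\|,\quad h\in\R^m.
 \label{eq:shift}
\end{equation}
Start from $\psi_J(x)=\prod_i\frac14\cos\omega x_i$ on the cube. Its partial derivatives are orthogonal in $L^2$ and have norm $\omega$, which gives \eqref{eq:shift}.

Given $\psi_j$, let $f^\ast_{x,\mathbf t}$ be the decreasing rearrangement on $(0,8)$ of the function $s\mapsto\psi_j(x+sb_j,\mathbf t)$, $s\in[-4,4]$. Define
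\[
 \psi_{j-1}(x,t_j,\mathbf t)\triangleq\tfrac12f^\ast_{x,\mathbf t}(2t_j),\quad0<t_j<4.
\]
If this value is positive, then the closed interval of those $s\in[-4,4]$ with $(x+sb_j,\mathbf t)\in\mathcal P_j$ has length at least $2t_j$. Hence $\psi_{j-1}$ is supported in $\mathcal P_{j-1}$. By the properties of rearrangement and Fubini's theorem, $\psi_{j-1}$ has unit norm and satisfies \eqref{eq:shift}. Also, $\mathbf t$ has the same distribution under the densities $\psi_{j-1}^2$ and $\psi_j^2$.

Let $\hat\psi(x,t_j,\mathbf t)\triangleq\frac12\psi_j(x,\mathbf t)$ for $0<t_j<4$. This function is obtained by the same construction with $b_j$ replaced by $0$. Hence
\[
 \|\psi_{j-1}-\hat\psi\|_2^2\le\frac18\int_{-4}^4\omega^2s^2ds=\frac{16}3\omega^2.
\]
Under $\hat\psi^2$, the mean of $t_j$ is $2$. By the Cauchy--Schwarz inequality,
\[
 \Bigl|\int(t_j-2)(\psi_{j-1}^2-\hat\psi^2)\Bigr|
 \le4\|\psi_{j-1}-\hat\psi\|_2\le\frac{16\omega}{\sqrt3}<1.
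\]
Thus every $t_j$ has mean greater than $1$ under $\psi_0^2$. The barycenter of $\psi_0^2$ is the required point of $\mathcal P_0$.

For infinite sequences, the set of strategies is a product of copies of $[-3,3]$, and is therefore compact. For each coordinate and each $(\zeta_j)$, the required bound is a closed condition. Any finitely many of these conditions involve finitely many coordinates and vectors, and so can be satisfied together. Hence all of them can.

\section{Proof of Lemma~\ref{lem:ct}}
\label{app:ct}
By integration by parts, the effect of $e$ on the state over any initial part of a cell is at most $\gamma\rho$. The same holds for any $r$ with $\|r\|_\infty\le C_1\rho$. Hence the stable modes are bounded by $\gamma\rho$, and it suffices to bound the other modes at the times $k\tau$.

Assume therefore that all $\re\lambda_j\ge0$, and put
\[
 \phi_k(z)\triangleq\frac1{\beta(z)}\int_0^1z^se\bigl((k+s)\tau\bigr)ds.
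\]
Integration by parts and \eqref{eq:elem} give $|\phi_k|\le2(2\rho+4\rho)=12\rho$ on $\mathcal D$. On the $k$-th cell, let $r$ equal the number $r_k$ of Theorem~\ref{th:cancel}. Then $|r|\le C_1\rho$ and $x(k\tau)=\tau\beta(G)X_kB$, which completes the proof.

\section{Proof of Lemma~\ref{lem:sched}}
\label{app:sched}
We construct symmetric convex bodies $S_0,S_1,\dots$ and numbers $s_j\in\{0,1\}$ backward in time. Property \eqref{eq:step} will hold with $(\mathcal S_k,\sigma_k,\mathcal S_{k+1})$ replaced by $(S_{j+1},s_j,S_j)$.

Let $S_0$ be the unit ball, and let $Z$ be the segment $[-B,B]$. Given $S_j$, put
\[
 S\triangleq e^{-\delta/n}GS_j+\delta\W,\quad X\triangleq D_S(Z),\quad Y\triangleq D_S(\W).
\]
Then $X\le Y$. By (F1) and $\det G=e^{-H\tau}$,
\begin{equation}
 \log\vol S\ge\log\vol S_j-H\tau-\delta+\delta Y.
 \label{eq:gain}
\end{equation}
We have $S\subset GS_j+\delta\W$. Hence it suffices to find, for $\xi\in S_{j+1}$ and $|r|\le\delta'$, a number $|t|\le s_j$ such that
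\begin{equation}
 \xi-rB+b(t)\in S+\delta\W.
 \label{eq:target}
\end{equation}
There are three cases. In each, $g_0$ is taken sufficiently large.

\begin{enumerate}
\item Suppose that $X\le g^2$, or that $Y\ge gX$ and $\delta'X\le1/2$. Put $s_j=0$ and $S_{j+1}=S\ominus\delta'Z$. Then \eqref{eq:target} holds with $t=0$. In both situations $\delta'X\le1/2$. By (F2) and $g\ge8C_0$,
\[
 \log\frac{\vol S}{\vol S_{j+1}}\le2\delta'X\le2\delta'g^2+\delta Y.
\]

\item Suppose that $Y\ge gX$ and $\delta'X>1/2$. Put $s_j=1$ and $S_{j+1}=S$. By \eqref{eq:pulse}, \eqref{eq:target} holds with $t=r$. Here $\delta Y\ge g/(8C_0)\ge\frac14\log g$.

\item Suppose that $X>g^2$ and $Y<gX$. Put $s_j=1$, $w\triangleq(8Y)^{-1/2}\le1/g$, and
\[
 S^-\triangleq S\ominus4w^2\W,\qquad S_{j+1}=S^-+wZ.
\]
Write $\xi=\xi^--t'B$ with $\xi^-\in S^-$ and $|t'|\le w$, and take $t=r+t'$. Then $|t|\le1$ and $2t^2\le\delta+4w^2$, so that \eqref{eq:pulse} gives \eqref{eq:target}.

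By (F2), $\vol S^-\ge\frac12\vol S$. Let $\Pi$ and $\Pi^-$ be the volumes of the projections of $S$ and $S^-$ onto $B^\perp$; both equal $1$ if $n=1$. The length of the chord of $S$ parallel to $B$ is a concave function on the projection. Hence (F3) and the Cauchy--Schwarz inequality give
\[
 (\vol S^-)^2\le2(\vol S)^2\,\Pi^-/\Pi,
\]
and so $\Pi^-\ge\Pi/8$. Since $X=2\|B\|\Pi/\vol S$,
\[
 \frac{\vol S_{j+1}}{\vol S}\ge\frac{wX}8\ge\frac18\sqrt{\frac g8}\ge g^{1/4}.
\]
\end{enumerate}

Combining each case with \eqref{eq:gain}, we obtain
\[
 \log\vol S_{j+1}-\log\vol S_j\ge\tfrac14(s_j-p)\log g.
\]
On the other hand, $S_{j+1}\subset e^{-\delta/n}GS_j+2\W$, and $e^{-\delta/n}G$ has spectral radius less than $1$. Hence the $S_j$ are uniformly bounded, and $\sum_{j<J}s_j\le pJ+O(1)$.

It follows that $\sum_{j<J}s_j-2pJ$ tends to $-\infty$, and therefore attains a new minimum for infinitely many $J$. For these $J$,
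\[
 \sum_{j=J-k}^{J-1}s_j\le2pk,\quad1\le k\le J.
\]
By Blaschke's selection theorem and a diagonal argument, there is a subsequence of such $J$ along which $s_{J-1-k}\to\sigma_k$ and $S_{J-k}\to\mathcal S_k$ for every $k$. The limit sets are uniformly bounded and contain $0$. Property \eqref{eq:step} passes to the limit, because $\W$ is compact and $b$ is continuous.

\section{Proof of Lemma~\ref{lem:sat}}
\label{app:sat}
Rescale time so that $H=1$. Following \cite{New}, let $\Gamma$ be the circle $|z-1|=1$, and put
\[
 W(z)\triangleq\prod_{\lambda_j>0}\frac{z+\lambda_j}{z-\lambda_j},\quad
 f(t)\triangleq\frac1{2\pi i}\oint_\Gamma z^2W(z)e^{-zt}dz.
\]
On $\Gamma$ we have $|z|^2=2\re z$. Hence each factor of $W$ has modulus at most $(2+\lambda_j)/(2-\lambda_j)\le3^{\lambda_j}$ there, and $|W|\le3$. This gives $\int_0^\infty|f|dt\le6$, and $|f'(t)|\le24$ for $t\ge0$. Expanding $W$ at infinity gives $f(0)=\frac43+\frac23\sum_{\lambda_j>0}\lambda_j^3$. Therefore $f\ge1$ on $[0,1/72]$.

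By the residue theorem, $f(t)=p^\T e^{-At}B$ for some $p$, and $p^\T e^{-At}\to0$ as $t\to\infty$. Fix an admissible controller. Boundedness of $x$ gives, for $t,\ell\ge0$,
\[
 p^\T e^{-A\ell}x(t)=-\int_0^\infty f(\ell+s)\,(u+d)(t+s)\,ds.
\]
The left side does not depend on the disturbance after time $t$. Using the two continuations $d(t+s)=\pm\delta\sgn f(\ell+s)$, we obtain $|p^\T e^{-A\ell}x(t)|\le6(1-\delta)$. By variation of constants, every closed-loop trajectory then satisfies
\[
 \Bigl|\int_0^\ell f(s)\,(u+d)(t+s)\,ds\Bigr|\le12(1-\delta).
\]

Put $\ell\triangleq25(1-\delta)\le1/72$. For $k\ge1$, take $d=\delta\sgn u(k\ell-)$ on $[k\ell,(k+1)\ell)$. If $u$ had no switching in this interval, the left side at $t=k\ell$ would be at least $\delta\ell>12(1-\delta)$. Hence every such interval contains a switching, and the switching rate is at least $1/\ell$.

\begin{thebibliography}{99}
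\bibitem{INO} T.~Ikeda, M.~Nagahara, and S.~Ono, ``Discrete-valued control by sum-of-absolute-values optimization,'' arXiv preprint, Sep. 2015.
\bibitem{DOM} O.~Dalin, A.~Ovseevich, and M.~Margaliot, ``On the asymptotic switching density in time-optimal control of linear systems,'' arXiv:2609.07431, 2026.
\bibitem{GGL} A.~Garulli, A.~Giannitrapani, and M.~Leomanni, ``Minimum switching control for systems of coupled double integrators,'' \emph{Automatica}, vol.~60, pp.~115--121, 2015.
\bibitem{NE} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, 2004.
\bibitem{TM} S.~Tatikonda and S.~Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
\bibitem{PHL} J.~Pearson, J.~P. Hespanha, and D.~Liberzon, ``Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
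\bibitem{KFR} M.~J. Khojasteh, M.~Franceschetti, and G.~Ranade, ``Stabilizing a linear system using phone calls: when time is information,'' arXiv:1804.00351.
\bibitem{AS} S.~Azuma and T.~Sugie, ``Optimal dynamic quantizers for discrete-valued input control,'' \emph{Automatica}, vol.~44, 2008.
\bibitem{Gun} C.~S. G\"unt\"urk, ``One-bit sigma-delta quantization with exponential accuracy,'' \emph{Comm. Pure Appl. Math.}, vol.~56, 2003.
\bibitem{GMP} E.~Gluskin, M.~Meyer, and A.~Pajor, ``Zeros of analytic functions and norms of inverse matrices,'' \emph{Israel J. Math.}, vol.~87, 1994.
\bibitem{Ban} W.~Banaszczyk, ``Balancing vectors and Gaussian measures of $n$-dimensional convex bodies,'' \emph{Random Structures Algorithms}, vol.~12, 1998.
\bibitem{GFL} S.~Guo, E.~X. Fang, and J.~Lu, ``Vector balancing and directional total variation,'' preprint, 2026.
\bibitem{KL} S.~R. Karingula and S.~Lovett, ``An elementary proof of the Koml\'os conjecture,'' preprint, 2026.
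\bibitem{Gar} J.~B. Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981.
\bibitem{Ber} D.~P. Bertsekas, ``Infinite-time reachability of state-space regions by using feedback control,'' \emph{IEEE Trans. Autom. Control}, vol.~17, 1972.
\bibitem{CK} F.~Colonius and C.~Kawan, ``Invariance entropy for control systems,'' \emph{SIAM J. Control Optim.}, vol.~48, 2009.
\bibitem{New} D.~J. Newman, ``Derivative bounds for M\"untz polynomials,'' \emph{J. Approx. Theory}, vol.~18, 1976.
\bibitem{LL} E.~H. Lieb and M.~Loss, \emph{Analysis}, 2nd ed. American Mathematical Society, 2001.
\bibitem{Sch} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.
\bibitem{Mat} G.~Matheron, ``La formule de Steiner pour les \'erosions,'' \emph{J. Appl. Probab.}, vol.~15, 1978.
\bibitem{Bwd} L.~Berwald, ``Verallgemeinerung eines Mittelwertsatzes von J. Favard f\"ur positive konkave Funktionen,'' \emph{Acta Math.}, vol.~79, 1947.
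\end{thebibliography}
\end{document}
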